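# How Many Itemsets Must Be Counted? Tight Bounds for Chi-Squared Rule Search in Large Random Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AprioriSMP algorithm of Morishita and Sese finds the association rule with the largest chi-squared value by counting some itemsets and pruning the rest. We determine how much counting can be avoided on large random databases. The $N$ items occur independently with a fixed probability $p$, and rules have at most $k$ items. The conclusion is either pure noise or carries one planted rule whose chi-squared value is a constant factor above the noise level. An algorithm sees only the exact counts of adaptively chosen itemsets of at most $K$ items, where $K\ge k\ge2$ are constants, and there are at least $N^{26K}$ transactions.

An algorithm that never errs must count $\Omega(N^k)$ itemsets, so AprioriSMP is optimal among such algorithms up to a constant factor. If a vanishing probability of error is allowed, the necessary and sufficient number is $N^{c\pm o(1)}$ for an explicit exponent $c<k$. On pure noise, $c=(1-p)k+O(\sqrt k)$, and reaching a fraction $\alpha$ of the optimum takes $N^{\alpha(1-p)k\pm O(\sqrt{k\ln k})}$ counts. The bounds with vanishing error also hold for the interclass variance of a Gaussian attribute, with $N^{2k+1}$ transactions and no restriction on the sets that are counted.

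### Categories and Subject Descriptors

H.2.8 [**Database Applications**]: Data Mining, Statistical Databases

## 1. MOTIVATING EXAMPLE

Consider $n$ transactions over the items $1,\dots,N$ and a further item $0$, the conclusion, which occurs in $m$ of them. For an itemset $I\subseteq\{1,\dots,N\}$, let $x(I)$ be the number of transactions containing $I$, and let $y(I)$ be the number containing $I\cup\{0\}$. The pair $(x,y)=(x(I),y(I))$ is the *stamp point* of $I$. It determines the chi-squared value of the rule $I\Rightarrow\{0\}$:

$$chi(I)=\frac{n(ny-mx)^2}{x(n-x)\,m(n-m)} .$$

To *count* an itemset is to obtain its stamp point.

Suppose that every item occurs independently with probability $p$, that the conclusion is independent of the items, and that we want the best pair. There are about $N^2/2$ pairs, and the best one has a chi-squared value near $4\ln N$. How many pairs must we count to find it?

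### AprioriSMP and its variants

Morishita and Sese [12] use convexity to derive from the stamp point of $I$ a bound $u(I)$ on the chi-squared values of all its supersets. AprioriSMP ascends the itemset lattice as Apriori does [2], and discards the supersets of $I$ when $u(I)$ is below the best value seen. Their experiments plant a strong rule, and there the pruning is very effective. In our example, $u(I)$ is proportional to $n$, so nothing is pruned.

Bounds can be tightened by combining several counts. Calders and Goethals [4] do this for supports, and Nijssen, Guns and De Raedt [13] for correlation measures. All these bounds are valid on every database.

### Correlation passes down the lattice

For large $n$, the value $chi(\{i,j\})$ is close to the square of

$$\sqrt{w_1}\,(g_i+g_j)+\sqrt{w_2}\,g_{ij},\qquad w_1=\frac p{1+p},\quad w_2=\frac{1-p}{1+p}.$$

Here the $g$'s are independent standard normal variables, and $g_i$ is known once $\{i\}$ has been counted.

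The best pair owes its value to all three terms in proportion to their weights. In particular, both of its items have $g_i^2\approx4w_1\ln N$. Only about $N^{w_2}$ items look like this, so it is enough to count the single items and about $N^{2w_2}$ pairs. This is $N^{1.64}$ counts when $p=0.1$, and about $N$ counts when $p\ge1/3$.

The shortcut can fail, with small probability. We shall see that some risk is unavoidable, and that no adaptive strategy achieves a smaller exponent.

## 2. SAFE PRUNING

A *counting algorithm* knows $N$, $n$, $m$ and the parameters of the model. It counts adaptively chosen itemsets of at most $K$ items and returns an itemset of at most $k$ items. It may be randomized. Its cost is the number of itemsets counted, and all other computation is free. AprioriSMP, stopped after level $k$, is such an algorithm with $K=k$.

- **Safe Optimization Problem:** On every database, return an itemset that maximizes $chi$ among those with at most $k$ items.

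Mannila and Toivonen [11] showed that a search with yes/no queries must examine the border of the family it computes. Exact counts carry much more information than yes/no answers. Nevertheless, on the random databases that we consider, a safe algorithm with $K=k$ must count every $k$-itemset except possibly its answer (Theorem 4.1).

## 3. PRUNING WITH SMALL ERROR

This suggests a weaker requirement.

- **Probable Optimization Problem:** On a random database, return an optimal itemset with probability tending to one.

We use independent items, a standard null model for itemset mining (see Kirsch et al. [8]), with or without a planted rule. We determine the exact exponent of the cost for every $k$, $p$ and planted strength (Theorems 4.2 and 4.3). The optimal algorithm is level-wise and makes $k$ scans. The lower bound allows any number of scans. To our knowledge, neither bound was known.

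The closest work concerns other random structures. Feige et al. [6] bound the number of edge probes needed to find a large clique in a random graph, with a gap between their bounds. Rácz and Schiffer [14] treat a planted clique. Addario-Berry and Maillard [1] find the query threshold for Gaussian fields indexed by a tree. An itemset, unlike a node of a tree, can be approached through its subsets in any order, and our lower bound has to exclude all these routes.

We borrow several ideas:

- The orthogonal expansion of a conjunction is standard in learning theory [10].
- Charging each adaptive measurement one unit of squared length is familiar from adaptive sensing [3].
- The entropy count in Theorem 4.4 follows Shearer's argument [5].
- The Fourier estimate in Appendix A is in the style of Kuperberg, Lovett and Peled [9].

## 4. MAIN RESULTS

### 4.1 Random Databases

Fix integers $K\ge k\ge2$ and reals $p,q\in(0,1)$. Limits are taken as $N\to\infty$, and *whp* means with probability $1-o(1)$. Implied constants may depend on the fixed parameters unless we say otherwise. **Until Section 4.5 we assume $n\ge N^{26K}$.**

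A *candidate* is a nonempty itemset of at most $k$ items, and OPT is the largest chi-squared value of a candidate. For a candidate $I$ and a transaction $t$, put

$$f_I(t)=\frac{\mathbf 1[I\subseteq t]-p^{|I|}}{\sqrt{p^{|I|}(1-p^{|I|})}}.$$

DEFINITION 4.1. *In both of the following models, the transactions are generated independently, and each contains the items $1,\dots,N$ independently with probability $p$. We write $\theta=\sqrt{2\lambda\ln N}$.*

- *In the **noise model**, item $0$ is added independently with probability $q$. We set $\lambda=k$.*
- *In the **planted model** of fixed strength $\lambda>k$, a $k$-itemset $I^*$ is first drawn uniformly. Item $0$ is added to $t$ with probability $q+\theta\sqrt{q(1-q)/n}\;f_{I^*}(t)$.* □

In both models OPT will turn out to be $(1+o(1))\theta^2$ whp.

DEFINITION 4.2. *Let $w_{\ell,s}=p^{\ell-s}(1-p)^s/(1-p^\ell)$ and $w_s=w_{k,s}$. For $0\le r\le k$ and $1\le j\le k$, let*

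$$V(r,j)=\sum_{s=1}^{j-1}\binom rs w_s,\qquad h(r,j)=r-\lambda V(r,j).$$

*The **counting exponent** is*

$$c=\max_{1\le j\le k}\ \min_{j\le r\le k}h(r,j).\qquad\square$$

Each $\binom rs$ is convex in $r$. Hence $h(r,j)$ is concave in $r$, and the minimum is attained at $r=j$ or $r=k$. Taking $j=1$ shows that $c\ge1$. Informally, $N^{h(r,j)}$ is the number of $r$-itemsets that still look like part of the optimum after their subsets of fewer than $j$ items have been counted.

Let $\chi_i(t)$ be the indicator of $i\in t$, normalized to mean $0$ and variance $1$ in the noise model, and let $\chi_S=\prod_{i\in S}\chi_i$. For $i\ge1$ we have $\mathbf 1[i\in t]=\sqrt p\,(\sqrt p+\sqrt{1-p}\,\chi_i)$. Multiplying out gives

$$f_I=\sum_{\emptyset\ne S\subseteq I}\sqrt{w_{|I|,|S|}}\;\chi_S,\qquad \sum_{\emptyset\ne S\subseteq I}w_{|I|,|S|}=1. \tag{1}$$

Define $\hat g_S=n^{-1/2}\sum_t\chi_0(t)\chi_S(t)$. It can be computed from the stamp points of the subsets of $S$.

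DEFINITION 4.3. *The **Gaussian model** consists of a Euclidean space, orthonormal vectors $\mathbf e_S$ indexed by the candidates, and a Gaussian vector $\mathbf g$ with identity covariance. The space may have further dimensions. Put*

$$\mathbf v_I=\sum_{\emptyset\ne S\subseteq I}\sqrt{w_{|I|,|S|}}\,\mathbf e_S,\qquad g_S=\langle\mathbf e_S,\mathbf g\rangle,\qquad Z_I=\langle\mathbf v_I,\mathbf g\rangle .$$

*The mean of $\mathbf g$ is $0$ in the noise model and $\theta\mathbf v_{I^*}$ in the planted model. A **linear query** returns the inner product of $\mathbf g$ with any chosen vector.* □

PROPOSITION 4.1. *The database can be coupled with a Gaussian model, having the same $I^*$ if one is planted, so that whp the following hold.*

1. *For $|J|\le K$, the numbers $x(J)$ and $y(J)$ are obtained by rounding fixed affine functions of $\mathbf g$. Only the $y(J)$ with $J\supseteq S$ depend on the coordinate $g_S$.*
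2. *Uniformly over candidates, $\hat g_S=g_S+o(1)$ and $chi(I)=Z_I^2+o(1)$.*
3. *If $\ln N$ is added to any one coordinate $g_S$, the new rounded values are the counts of another database of $n$ transactions, and statement 2 holds for that database and the new vector.*

PROOF. See Appendix A. □

Thus $Q$ counts, together with $m=y(\emptyset)$, can be simulated by $2Q+1$ linear queries.

### 4.2 The Optimum

DEFINITION 4.4. *Let $\sigma=\pm1$ and $0<\eta<1$. A candidate $S$ is $(\sigma,\eta)$-**typical** if*

$$\bigl|\sigma g_S-\theta\sqrt{w_{|S|}}\bigr|\le\eta\theta .$$

*A $k$-itemset is a $(\sigma,\eta)$-**profile** if all its nonempty subsets are $(\sigma,\eta)$-typical. We write $\kappa=2^{k+1}\lambda\eta$.* □

If $g_S$ has mean zero and $w=w_{|S|}$, then $S$ is typical with probability at most

$$\exp\bigl(-\theta^2\max(\sqrt w-\eta,0)^2/2\bigr)\le N^{-\lambda(w-2\eta)}.$$

The coordinates are independent. So for a family $\mathcal A$ of at most $2^k$ candidates whose coordinates have mean zero,

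$$\Pr[\text{all of }\mathcal A\text{ are }(\sigma,\eta)\text{-typical}]\le N^{-\lambda\sum_{S\in\mathcal A}w_{|S|}+\kappa}. \tag{2}$$

LEMMA 4.1. *Whp, $\max_IZ_I^2=(1+o(1))\theta^2$. For every $\eta$ there is $\gamma>0$ such that, whp, every candidate with $Z_I^2\ge(1-\gamma)\theta^2$ is a $(\sigma,\eta)$-profile for some $\sigma$. In the planted model, that candidate is $I^*$ and $\sigma=+1$.*

PROOF. Put $\rho_r=\sum_{s=1}^r\binom rs w_s$. This sequence is convex, with $\rho_0=0$ and $\rho_k=1$, so $\rho_r\le r/k$. By (1) and Cauchy–Schwarz, $Z_I^2\le G_I$, where $G_I=\sum_{\emptyset\ne S\subseteq I}g_S^2$. We also use a standard tail bound: for fixed $a\ge0$ and $\epsilon>0$, a sum of at most $2^k$ squared standard normals exceeds $2(a+\epsilon)\ln N$ with probability $o(N^{-a})$.

*Noise model.* A union bound gives $G_I\le(2|I|+o(1))\ln N$ for all candidates, whp.

For the matching lower bound, two $k$-itemsets sharing $r$ items have covariance $\rho_r$. Compare $Z_I$ with $Y_I=k^{-1/2}\sum_{i\in I}Y_i$, where the $Y_i$ are independent standard normals. This process has the same variances and covariances $r/k$. Slepian's inequality [15] states that, for centered Gaussian vectors with equal variances, smaller covariances give a stochastically larger maximum. Since $\max Y_I=(1+o(1))\theta$ whp, the first claim follows.

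Now take $\gamma=\min\{\eta^2/3,\,1/(2k)\}$ and suppose $Z_I^2\ge(1-\gamma)\theta^2$. The bound on $G_I$ forces $|I|=k$. With $\sigma$ the sign of $Z_I$,

$$\sum_{\emptyset\ne S\subseteq I}\bigl(\sigma g_S-\theta\sqrt{w_{|S|}}\bigr)^2=G_I-2\theta|Z_I|+\theta^2\le(2\gamma+o(1))\theta^2\le\eta^2\theta^2 .$$

*Planted model.* Only the coordinates inside $I^*$ are shifted, and there are boundedly many. So whp $I^*$ is a $(+,\eta)$-profile and $Z_{I^*}=(1+o(1))\theta$.

There are $O(N^{k-r})$ candidates with $|I\cap I^*|=r<k$. Splitting $G_I$ into its shifted and unshifted terms gives, whp for all of them,

$$G_I\le2\bigl(\lambda\rho_r+k-r+o(1)\bigr)\ln N\le2\bigl(\lambda-\lambda/k+1+o(1)\bigr)\ln N .$$

As $\lambda>k$, this is below $(1-\gamma)\theta^2$ for some $\gamma>0$. □

THEOREM 4.1. *Suppose a counting algorithm returns an optimal candidate on every database. In either model, whp it counts at least $\bigl(\binom Nk-1\bigr)/\binom Kk$ itemsets.*

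PROOF. Fix the algorithm's random choices. Suppose that a $k$-itemset $I$ is not the answer and lies in no counted itemset. Add $\ln N$ to $g_I$. By Proposition 4.1 we obtain a database on which the algorithm sees the same counts and gives the same answer.

In that database $chi(I)=\Omega(\ln^2N)$, while the answer still has value $O(\ln N)$ by Lemma 4.1. This is a contradiction. So every $k$-itemset other than the answer lies in a counted itemset, and a counted itemset contains at most $\binom Kk$ of them. □

### 4.3 Traversing Itemset Lattices

Figure 1 keeps the level-wise scans of AprioriSMP but changes the test. An itemset is counted only if it belongs to some $k$-itemset that could still be a profile.

> $R_0:=\{(I,\sigma): |I|=k,\ \sigma=\pm1\}$;
>
> **for** $j:=1$ **to** $k$ **do begin**
>
> &emsp;$C_j:=\{S: |S|=j,\ S\subseteq I\text{ for some }(I,\sigma)\in R_{j-1}\}$;
>
> &emsp;Count the members of $C_j$ in one scan, and compute their $\hat g_S$;
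>
> &emsp;$R_j:=\{(I,\sigma)\in R_{j-1}: |\sigma\hat g_S-\theta\sqrt{w_j}|\le2\eta\theta\text{ for all }j\text{-subsets }S\text{ of }I\}$;
>
> **end**;
>
> Return an itemset of $R_k$ with the largest chi-squared value (any candidate if $R_k$ is empty);

**Figure 1: Pruning by Profiles**

All proper subsets of a member of $C_j$ were counted earlier, so $\hat g_S$ is available.

THEOREM 4.2. *Let $\delta>0$, and choose $\eta<1/3$ with $3\kappa<\delta$. In either model, whp the algorithm of Figure 1 returns an optimal candidate and counts at most $N^{c+\delta}$ itemsets. It makes $k$ scans and $O(N^k)$ arithmetic operations outside the scans.*

PROOF. By Proposition 4.1(2), the test accepts every $(\sigma,\eta)$-typical set and only $(\sigma,3\eta)$-typical sets. An optimal candidate has $Z_I^2=(1+o(1))\theta^2$. By Lemma 4.1 it is a profile, so it survives.

Fix $j$, and choose $r\in[j,k]$ minimizing $h(r,j)$, so that $h(r,j)\le c$. Every member of $C_j$ lies in an $r$-itemset $U$ whose nonempty subsets of size below $j$ are all $(\sigma,3\eta)$-typical for one $\sigma$. It suffices to bound the number of such $U$.

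In the noise model, (2) bounds its expectation by $O(N^{h(r,j)+3\kappa})$.

In the planted model, consider the $O(N^{r-r'})$ sets $U$ with $|U\cap I^*|=r'$. Apply (2) to their subsets not contained in $I^*$. The expectation is then $O(N^{h(r,j)-h(r',j)+3\kappa})$. If $h(r',j)\ge0$, the difference in the exponent is at most $c$. If $h(r',j)<0$, concavity and $h(0,j)=0$ give $h(r,j)\le h(r',j)$, and the difference is at most $0$.

Markov's inequality finishes the bound on the cost. Each level processes each of the $O(N^k)$ pairs $(I,\sigma)$ in a constant number of operations. □

### 4.4 Lower Bound

We prove the lower bounds for linear queries, which are more powerful than counts. The first lemma shows that an algorithm gets, in effect, one chance for each vector that its queries come close to.

LEMMA 4.2. *Let $\mathbf g$ be a standard Gaussian vector, $\mathcal U$ a finite set of unit vectors, and $0<\epsilon<1$. Suppose that for every orthogonal projection $\Pi$ of rank at most $Q+1$, at most $L$ members $\mathbf u\in\mathcal U$ satisfy $\|\Pi\mathbf u\|^2>\epsilon$. If an algorithm makes $Q$ adaptive linear queries and returns $\mathbf u^*\in\mathcal U$, then for $s_1,s_2\ge0$,*

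$$\Pr\bigl[|\langle\mathbf u^*,\mathbf g\rangle|\ge s_1+s_2\bigr]\le2|\mathcal U|e^{-s_1^2/(2\epsilon)}+2Le^{-s_2^2/2}.$$

PROOF. Fix the algorithm's random choices and append $\mathbf u^*$ as a last query. Apply Gram–Schmidt to obtain directions $\mathbf b_1,\dots,\mathbf b_{Q+1}$, using $0$ for a redundant query. Put $a_i=\langle\mathbf b_i,\mathbf g\rangle$. The answers $a_1,\dots,a_{i-1}$ determine $\mathbf b_i$. Given these answers, the part of $\mathbf g$ orthogonal to $\mathbf b_1,\dots,\mathbf b_{i-1}$ is still standard Gaussian.

For $\mathbf u\in\mathcal U$, let $T(\mathbf u)$ be the first $i$ with $\sum_{l\le i}\langle\mathbf b_l,\mathbf u\rangle^2>\epsilon$, or $\infty$ if there is none. Whether $T(\mathbf u)=i$ is known before $a_i$ is seen. At most $L$ vectors have finite $T$, and $\mathbf u^*$ is one of them.

Put $A(\mathbf u)=\sum_{i<T(\mathbf u)}\langle\mathbf b_i,\mathbf u\rangle a_i$. Each coefficient is determined before its $a_i$ is seen, and the squares of the coefficients sum to at most $\epsilon$. Successive conditioning gives $\mathbb E\,e^{zA(\mathbf u)}\le e^{z^2\epsilon/2}$ for real $z$. Hence $|A(\mathbf u)|\ge s_1$ has probability at most $2e^{-s_1^2/(2\epsilon)}$. A union bound gives the first term.

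Given $a_1,\dots,a_{i-1}$ with $T(\mathbf u)=i$, the remainder $\langle\mathbf u,\mathbf g\rangle-A(\mathbf u)$ is centered Gaussian with variance at most $1$. So the probability that some vector with finite $T$ has a remainder of absolute value at least $s_2$ is at most

$$2e^{-s_2^2/2}\sum_{\mathbf u}\Pr[T(\mathbf u)<\infty]\le2Le^{-s_2^2/2}.\qquad\square$$

LEMMA 4.3. *Let $\lambda\ge k$, $0<\delta<1$, and $(2^{k/2}+1)\eta\le\sqrt{w_k}$. If $\mathbf g$ has mean zero, an algorithm making $Q=O(N^{c-\delta})$ linear queries returns a $(+,\eta)$-profile with probability $O(N^{k-\lambda-\delta/2+3\kappa})$.*

PROOF. Choose $j$ attaining the maximum in Definition 4.2, so that $h(r,j)\ge c$ for all $r\in[j,k]$. Put

$$V=V(k,j),\qquad E=k-\lambda V,\qquad\Delta=N^{E-c+\delta/2}.$$

Reveal all $g_S$ with $|S|<j$ for free. Let $\mathcal P$ be the family of $k$-itemsets whose nonempty subsets of size below $j$ are all $(+,\eta)$-typical. Every $(+,\eta)$-profile belongs to $\mathcal P$.

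Call a $j$-itemset *crowded* if it lies in more than $\Delta$ members of $\mathcal P$. Let $\mathcal P_1$ consist of the members of $\mathcal P$ that contain a crowded set, and let $\mathcal P_0=\mathcal P\setminus\mathcal P_1$. The revealed values determine these families.

*Profiles in $\mathcal P_1$ are unlikely to exist.* There are $O(N^{2k-r})$ ordered pairs of $k$-itemsets sharing exactly $r$ items. Apply (2) to the subsets of the first set, and then to the remaining subsets of the second. Both sets lie in $\mathcal P$ with probability at most $N^{-\lambda(2V-V(r,j))+2\kappa}$. So the expected number of pairs in $\mathcal P\times\mathcal P$ sharing at least $j$ items is

$$\sum_{r=j}^kO\bigl(N^{2E-h(r,j)+2\kappa}\bigr)=O\bigl(N^{2E-c+2\kappa}\bigr).$$

Each member of $\mathcal P_1$ is the first entry of more than $\Delta$ such pairs. Hence $\mathbb E|\mathcal P_1|=O(N^{E-\delta/2+2\kappa})$.

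Given the revealed values, (2) shows that a member of $\mathcal P$ is a profile with probability at most $N^{-\lambda(1-V)+\kappa}$. Therefore $\mathcal P_1$ contains a profile with probability $O(N^{k-\lambda-\delta/2+3\kappa})$.

*Profiles in $\mathcal P_0$ are unlikely to be found.* Condition on the revealed values and work in the orthogonal complement of their directions. For $I\in\mathcal P_0$, define the unit vector

$$\mathbf u_I=(1-V)^{-1/2}\sum_{S\subseteq I,\ |S|\ge j}\sqrt{w_{|S|}}\,\mathbf e_S .$$

If $I$ is a $(+,\eta)$-profile, Cauchy–Schwarz gives

$$\langle\mathbf u_I,\mathbf g\rangle\ge\theta\bigl(\sqrt{1-V}-2^{k/2}\eta\bigr). \tag{3}$$

A set $S$ with $|S|\ge j$ lies in at most $\Delta$ members of $\mathcal P_0$, since otherwise its $j$-subsets would be crowded. So for every unit vector $\mathbf b$,

$$\sum_{I\in\mathcal P_0}\langle\mathbf b,\mathbf u_I\rangle^2\le\sum_{I\in\mathcal P_0}\ \sum_{S\subseteq I,\ |S|\ge j}\langle\mathbf b,\mathbf e_S\rangle^2\le\Delta .$$

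Sum this over an orthonormal basis of the range of $\Pi$. The hypothesis of Lemma 4.2 then holds with $\epsilon=\eta^2/2$ and $L=(Q+1)\Delta/\epsilon=O(N^{E-\delta/2})$. An answer outside $\mathcal P_0$ may be replaced by any member of $\mathcal P_0$.

Take $s_1=\eta\theta$ and $s_2=\theta\bigl(\sqrt{1-V}-(2^{k/2}+1)\eta\bigr)$. We have $s_2\ge0$ because $1-V\ge w_k$, and $s_2^2/2\ge(\lambda(1-V)-\kappa)\ln N$. The answer therefore satisfies (3) with probability at most

$$2N^{k-2\lambda}+O\bigl(N^{E-\delta/2-\lambda(1-V)+\kappa}\bigr)=O\bigl(N^{k-\lambda-\delta/2+\kappa}\bigr).\qquad\square$$

THEOREM 4.3. *For every $\delta\in(0,1)$ there is $\gamma'>0$ such that, in either model, a counting algorithm of cost at most $N^{c-\delta}$ whp returns a candidate with $chi(I)\le(1-\gamma')\,\mathrm{OPT}$.*

PROOF. Pass to the Gaussian model by Proposition 4.1. Choose $\eta$ as in Lemma 4.3, with $\kappa\le\delta/10$.

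In the noise model $\lambda=k$. By Lemma 4.3 and symmetry, the answer is a profile of either sign with probability $O(N^{-\delta/5})$.

In the planted model, the law of $\mathbf g$ given $I^*=I$ has density $\exp(\theta Z_I-\theta^2/2)$ relative to the centered law $\Pr_0$. If $I$ is a $(+,\eta)$-profile, then $Z_I\le\theta(1+2^{k/2}\eta)$, so this density is at most $N^{\lambda+\kappa}$. Since $I^*$ is a $(+,\eta)$-profile whp, averaging over $I^*$ gives

$$\begin{aligned}\Pr[\text{the answer is }I^*]&\le o(1)+\binom Nk^{-1}N^{\lambda+\kappa}\,{\Pr}_0[\text{the answer is a }(+,\eta)\text{-profile}]\\&\le o(1)+O(N^{-\delta/10}).\end{aligned}$$

In both cases, Lemma 4.1 shows that whp the answer has $Z_I^2<(1-\gamma)\theta^2$, whereas $\mathrm{OPT}=(1+o(1))\theta^2$. Take $\gamma'=\gamma/2$. □

Theorems 4.2 and 4.3 identify $c$ as the exact exponent. The next theorem covers coarser approximations.

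THEOREM 4.4. *There is a constant $B$, depending only on $p$, such that in the noise model a counting algorithm of cost at most $Q\ge1$ whp returns a candidate with*

$$chi(I)\le\frac{2\ln Q}{1-p}+B\sqrt{k\ln k}\,\ln N .$$

PROOF. We treat each answer size $\ell\le k$ separately, and apply Lemma 4.2 to $\{\mathbf v_I:|I|=\ell\}$ with $\epsilon=1/k$. Let $\Pi$ have rank $O(Q)$. Call $S$ *heavy* if $\|\Pi\mathbf e_S\|^2\ge2^{-k-2}\epsilon$. The sum of all $\|\Pi\mathbf e_S\|^2$ is at most the rank, so the number $D$ of heavy sets is $O(Q)$.

Suppose $\|\Pi\mathbf v_I\|^2>\epsilon$. By Cauchy–Schwarz, the subsets of $I$ that are not heavy contribute at most $\sqrt\epsilon/2$ to $\|\Pi\mathbf v_I\|$. Hence the weights $w_{\ell,|S|}$ of its heavy subsets sum to more than $\epsilon/4$.

List each such $I$ in increasing order as $(I_1,\dots,I_\ell)$. Record the family $\mathcal H$ of position sets $A$ for which $I_A=\{I_i:i\in A\}$ is heavy. This divides the itemsets into at most $2^{2^k}$ groups.

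Draw $I$ uniformly from one group. Its entropy $H$ is the logarithm of the size of the group. Let $H_i\in[0,\ln N]$ be the entropy of $I_i$ given $I_1,\dots,I_{i-1}$, so that $H=\sum_iH_i$. For $A\in\mathcal H$, the chain rule gives

$$\sum_{i\in A}H_i\le H(I_A)\le\ln D .$$

Now form $A$ by including each position independently with probability $1-p$. Then $A\in\mathcal H$ with probability at least $(1-p^\ell)\epsilon/4\ge(1-p)/(4k)$. The sum $\sum_{i\in A}H_i$ has mean $(1-p)H$. By Hoeffding's inequality [7], it falls at least $z$ below its mean with probability at most $\exp(-2z^2/(k\ln^2N))$. Therefore

$$(1-p)H\le\ln D+\sqrt{\tfrac k2\ln\tfrac{4k}{1-p}}\;\ln N .$$

For large $N$ we may thus take $\ln L=\ln Q/(1-p)+B_1\sqrt{k\ln k}\,\ln N$, with $B_1$ depending only on $p$. Put $s_1=2\sqrt{\ln N}$ and $s_2=\sqrt{2\ln(LN)}$. By Lemma 4.2, the answer has $|Z_I|<s_1+s_2$ except with probability $2N^{-k}+2/N$.

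If $s_2^2\ge3k\ln N$, then Lemma 4.1 already gives $Z_I^2\le s_2^2$. Otherwise $(s_1+s_2)^2\le s_2^2+(4\sqrt{3k}+4)\ln N$. Proposition 4.1(2) completes the proof. □

### 4.5 Using Other Statistical Measures

Theorems 4.1–4.4 hold for the other binary measures of [12]. For a fixed conclusion, the Gini index and the squared correlation coefficient are positive multiples of $chi$. The entropy gain satisfies $2n\,Ent=chi+o(1)$ by Taylor expansion, because every cell of our contingency tables is within $O(\sqrt n\ln N)$ of its expectation.

### Interclass Variance

Replace item $0$ by a numeric attribute $\nu_t$. In the noise model the $\nu_t$ are independent standard normals. In the planted model we add $\theta f_{I^*}(t)/\sqrt n$ to $\nu_t$. Now $y(I)$ is the sum of $\nu_t$ over the transactions containing $I$. With $\bar\nu$ the overall mean, the interclass variance is

$$var(I)=\frac{n\,(y-x\bar\nu)^2}{x(n-x)} .$$

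In Figure 1 we use $\hat g_S=n^{-1/2}\sum_t\nu_t\chi_S(t)$.

THEOREM 4.5. *If $n\ge N^{2k+1}$, Theorems 4.2–4.4 hold with $var$ in place of $chi$. The lower bounds remain valid if the algorithm sees the items of every transaction for free, and each query returns the sum of $\nu_t$ over an arbitrary set of transactions.*

PROOF. Let $F$ have the columns $(\chi_S(t)/\sqrt n)_t$, one for each candidate $S$, and let $\Gamma=F^{\mathsf T}F$. The entries of $\Gamma-\mathrm{Id}$ have mean zero and variance $O(1/n)$. Its expected squared Frobenius norm is therefore $O(1/N)$, and whp $\|\Gamma-\mathrm{Id}\|\le N^{-1/4}$.

Condition on such items, which are independent of $I^*$. Take the columns of $F\Gamma^{-1/2}$ as the $\mathbf e_S$, and take $\mathbf g=(\nu_t)_t$. These columns are orthonormal, and $\|F-F\Gamma^{-1/2}\|\le N^{-1/4}$. Every query is a linear query.

In the planted model, (1) shows that the mean of $\mathbf g$ is within $\theta N^{-1/4}$ of $\theta\mathbf v_{I^*}$. So its law is within $o(1)$ of the Gaussian model in total variation. In both models, Gaussian tails give $\hat g_S-g_S=O(N^{-1/4}\ln N)$ for all $S$, whp.

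Finally, with $P=p^{|I|}$,

$$y-x\bar\nu=\sqrt{P(1-P)}\sum_t\nu_tf_I(t)-(x-nP)\bar\nu .$$

Whp $|x-nP|\le\sqrt n\ln N$ for all candidates, and $|\bar\nu|\le\ln N/\sqrt n$. By (1), $var(I)=Z_I^2+o(1)$ uniformly. These are the only facts about the database used in Theorems 4.2–4.4. □

## 5. VALUES OF THE EXPONENT

Table 1 evaluates Definition 4.2. In every entry, the exponent of AprioriSMP is $k$. For $k=2$ and pure noise, $c=\max\{1,\,2(1-p)/(1+p)\}$, as Section 1 suggested.

| $p$ | model | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| 0.1 | noise | 1.64 | 2.19 | 3.83 | 7.94 |
| 0.1 | planted, $\lambda=2k$ | 1.27 | 1.89 | 3.66 | 7.89 |
| 0.5 | noise | 1 | 1.14 | 2.03 | 4.71 |
| 0.5 | planted, $\lambda=2k$ | 1 | 1 | 1.35 | 3.73 |
| 0.9 | noise | 1 | 1 | 1 | 1.02 |

**Table 1: The Counting Exponent $c$**

PROPOSITION 5.1. *We always have $1\le c<k$. For fixed $k$ and $\lambda$, $c\to k$ as $p\to0$. If $\lambda\ge1/w_1$, then $c=1$. If $k\le\lambda\le\beta k$, then $c=(1-p)k+O(\sqrt k)$, with a constant depending only on $p$ and $\beta$.*

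PROOF. See Appendix B. □

COROLLARY 5.1. *Fix $\alpha\in(0,1)$. In the noise model, reaching $\alpha\,\mathrm{OPT}$ with probability bounded away from zero requires $N^{\alpha(1-p)k-O(\sqrt{k\ln k})}$ counts, and $N^{\alpha(1-p)k+O(\sqrt k)}$ counts suffice whp. The constants in the exponents depend only on $p$.*

PROOF. The lower bound follows from Theorem 4.4 and $\mathrm{OPT}=(2k+o(1))\ln N$. For the upper bound, run Figure 1 with $k'=\lfloor\alpha k\rfloor+1$ in place of $k$, or count all single items if $k'=1$. The answer has value $(2k'+o(1))\ln N$, and Proposition 5.1 bounds the cost. □

## 6. CONCLUSION

On the large random databases studied here, no safe counting algorithm improves on AprioriSMP by more than a constant factor. Accepting a vanishing probability of error saves a factor of $N^{k-c}$, and no larger power of $N$. For long rules, the saving is about $N^{pk}$. It is large for dense data and disappears as the data become sparse.

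These results measure the number of counts. They do not bound the running time of methods that work on individual transactions. For a binary conclusion, we have not treated counts of itemsets of unbounded length, and we have not optimized the required number of transactions. It is also open whether the $O(N^k)$ operations between scans can be reduced to match the number of counts.

## APPENDIX

## A. PROOF OF PROPOSITION 4.1

An algorithm sees exact integers, so convergence in distribution is not enough. We compare the probability of each individual count vector with its Gaussian counterpart.

Let $\mathcal J$ consist of the nonempty subsets of $\{0,\dots,N\}$ with at most $K$ nonzero items. Its size is $M=\Theta(N^K)$, so $n\ge M^{25}$ for large $N$. Put $\phi(t)=(\mathbf 1[J\subseteq t])_{J\in\mathcal J}$. The vector $X=\sum_t\phi(t)$ contains all the counts.

Let $\mu$ and $\Sigma$ be the mean and covariance of $\phi(t)$ in the noise model. Write $\phi-\mu=W\chi$, where $\chi=(\chi_J)_{J\in\mathcal J}$. The entry $W_{J,J'}$ vanishes unless $J'\subseteq J$. Both $W$ and $W^{-1}$ have $O(1)$ nonzero entries per row, each of size $O(1)$. Hence $\Sigma=WW^{\mathsf T}$ and $\|\Sigma^{-1}\|=O(M)$.

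Take the Gaussian model in $\mathbb R^{\mathcal J}$, with $\mathbf e_S$ the coordinate vector of $S\cup\{0\}$. Let $X'$ be the coordinatewise rounding of $n\mu+\sqrt n\,W\mathbf g$. We claim that, uniformly over integer vectors $z$ with $\|z-n\mu\|_\infty\le M\sqrt n$,

$$\Pr[X=z]=(1+o(1))\Pr[X'=z]. \tag{4}$$

We first prove this in the noise model.

**The characteristic function away from zero.** For $\omega\in[-\pi,\pi]^M$, put $P(t)=\langle\omega,\phi(t)\rangle$. Let $|\cdot|_\circ$ denote distance to $2\pi\mathbb Z$, and let

$$d^2=\mathbb E\,|P(t)-P(t')|_\circ^2$$

for independent transactions $t,t'$. For $J\in\mathcal J$,

$$\sum_{A\subseteq J}(-1)^{|J\setminus A|}\bigl(P((t\setminus J)\cup A)-P(t')\bigr)=\omega_J+\sum_{J'\supsetneq J}\omega_{J'}\mathbf 1[J'\setminus J\subseteq t].$$

Each $(t\setminus J)\cup A$ is distributed as $t$ conditioned on an event of constant probability. So the left side has root mean square distance $O(d)$ from $2\pi\mathbb Z$, and

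$$|\omega_J|\le O(d)+\sum_{J'\supsetneq J}|\omega_{J'}| .$$

Downward induction on $|J|$ gives $|\omega_J|=O(dN^{K+1-|J|})$. Therefore

$$d=\Omega(\|\omega\|_\infty/M). \tag{5}$$

**Fourier inversion.** Put $\Psi(\zeta)=\mathbb E\,e^{\langle\zeta,\phi(t)-\mu\rangle}$, with the bilinear pairing on $\mathbb C^M$. Let $b=z-n\mu$ and $\xi=(n\Sigma)^{-1}b$. Then $\|\xi\|=O(M^{5/2}n^{-1/2})=O(n^{-2/5})$, and

$$\Pr[X=z]=(2\pi)^{-M}\int_{[-\pi,\pi]^M}\Psi(\xi+i\omega)^n\,e^{-\langle\xi+i\omega,\,b\rangle}\,d\omega .$$

For $\|\zeta\|=O(n^{-2/5})$, we have $|\langle\zeta,\phi-\mu\rangle|\le\sqrt M\|\zeta\|=o(1)$. Taylor expansion gives

$$n\ln\Psi(\zeta)=\tfrac n2\zeta^{\mathsf T}\Sigma\zeta+O(M^{3/2}n^{-1/5})=\tfrac n2\zeta^{\mathsf T}\Sigma\zeta+o(1).$$

On the ball $\|\omega\|\le n^{-2/5}$, the integrand is thus

$$(1+o(1))\exp\bigl(-\tfrac12\langle\xi,b\rangle-\tfrac n2\omega^{\mathsf T}\Sigma\omega\bigr).$$

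A centered Gaussian with covariance $(n\Sigma)^{-1}$ has expected squared length $O(M^2/n)=o(n^{-4/5})$. The ball therefore contributes $(1+o(1))\varphi(z)$, where

$$\varphi(z)=(2\pi)^{-M/2}\det(n\Sigma)^{-1/2}e^{-\langle\xi,b\rangle/2}$$

is the density of $n\mu+\sqrt n\,W\mathbf g$ at $z$.

Outside the ball, $\|\omega\|_\infty\ge n^{-2/5}M^{-1/2}$. Tilt the law of $t$ by the density $e^{\langle\xi,\phi(t)-\mu\rangle}/\Psi(\xi)$, which is at least $1/2$ for large $N$. Using $1-\cos s\ge2|s|_\circ^2/\pi^2$ and (5),

$$1-\left|\frac{\Psi(\xi+i\omega)}{\Psi(\xi)}\right|^2=\mathbb E_{\text{tilted}}\bigl[1-\cos(P(t)-P(t'))\bigr]\ge\frac{d^2}{2\pi^2}=\Omega(n^{-4/5}M^{-3}).$$

Also $\Psi(\xi)^ne^{-\langle\xi,b\rangle}=(1+o(1))e^{-\langle\xi,b\rangle/2}$, and $\det\Sigma\le1$ by Hadamard's inequality. So the contribution from outside the ball, divided by $\varphi(z)$, is at most

$$2(2\pi n)^{M/2}\exp\bigl(-\Omega(n^{1/5}M^{-3})\bigr).$$

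This is $o(1)$, since $n^{1/5}M^{-4}\ge n^{1/25}$.

Across the unit cube centered at $z$, the logarithm of $\varphi$ changes by $O(\sqrt M\|\xi\|+M^2/n)=o(1)$. This proves (4) in the noise model.

**The planted model.** Fix $I^*$, and write $\hat Z_I=n^{-1/2}\sum_t\chi_0(t)f_I(t)$. The likelihood ratio of the database against the noise model is

$$\prod_t\bigl(1+\theta\chi_0(t)f_{I^*}(t)/\sqrt n\bigr),$$

which is a function of $X$. In the range of (4), $\sum_t\chi_0(t)^2f_{I^*}(t)^2=n+O(M\sqrt n)$. So the logarithm of the ratio is $\theta\hat Z_{I^*}-\theta^2/2+o(1)$.

If $X=X'$, applying $W^{-1}$ to the rounding errors gives

$$\hat g_S=g_S+O(n^{-1/2}),\qquad\hat Z_I=Z_I+O(n^{-1/2}). \tag{6}$$

The ratio therefore agrees, up to a factor $1+o(1)$, with the Gaussian ratio $\exp(\theta Z_{I^*}-\theta^2/2)$ at every $\mathbf g$ that rounds to $z$. Hence (4) holds in the planted model too.

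**The three statements.** Whp $\|\mathbf g\|_\infty\le\ln N$. Whenever $\|\mathbf g\|_\infty\le2\ln N$, the vector $X'$ lies in the range of (4). The laws of $X$ and $X'$ thus have total variation distance $o(1)$, and we couple them to be equal whp. This gives statement 1.

For statement 2, let $P_I=p^{|I|}$ and use the identity

$$y-\frac{mx}n=\sqrt{nq(1-q)P_I(1-P_I)}\;\hat Z_I-\frac{(m-nq)(x-nP_I)}n .$$

If $X=X'$ and $\|\mathbf g\|_\infty\le2\ln N$, then $m-nq$ and $x-nP_I$ are $O(\sqrt n\ln N)$. Together with (6), this gives $chi(I)=Z_I^2+O(n^{-1/2}\ln^3N)$.

For statement 3, the altered vector still satisfies $\|\mathbf g\|_\infty\le2\ln N$. By (4), its rounded count vector has positive probability, so some database realizes it. The preceding calculation applies to that database. □

## B. PROOF OF PROPOSITION 5.1

Put $c_j=\min\{h(j,j),h(k,j)\}$, so that $c=\max_jc_j$ and $c_1=1$. We have $c_j\le j$, and

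$$c_k=k-\lambda(1-w_k)<k .$$

Thus $c<k$. Since $w_k\to1$ as $p\to0$, we also get $c\to k$. For $j\ge2$, $h(j,j)\le j(1-\lambda w_1)$, which proves the claim for $\lambda\ge1/w_1$.

Let $Y$ be binomial with parameters $k$ and $1-p$. Then

$$V(k,j)=\frac{\Pr[1\le Y<j]}{1-p^k}.$$

Suppose $j\ge(1-p)k+\sqrt{kp/(1-p)}$. Chebyshev's inequality gives $\Pr[Y\ge j]\le(1-p)^2$. Since $\lambda\ge k$,

$$c_j\le k(1-V(k,j))=\frac{k\Pr[Y\ge j]}{1-p^k}\le(1-p)k .$$

For smaller $j$ we use $c_j\le j$. Hence $c\le(1-p)k+\sqrt{kp/(1-p)}$.

For the lower bound, take $k$ large and $j=\lfloor(1-p)k-\sqrt{\beta k}\rfloor$. Chebyshev's inequality gives $\Pr[Y<j]\le p(1-p)/\beta$. So $V(k,j)\le p/\beta$ and $h(k,j)\ge(1-p)k$. Moreover,

$$V(j,j)\le\frac{p^{k-j}}{1-p}\le\frac{p^{pk}}{1-p},$$

so $h(j,j)=j-O(1)$. Therefore $c\ge(1-p)k-O(\sqrt k)$. □
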